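# THE LIMITS OF POINTBASED SECOND-ORDER TESTS FOR LIPSCHITZIAN STABILITY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Nam, and Nhi derived the Lipschitz-like property of stationary point mappings from a test on the partial second-order subdifferential and a normal compactness assumption. We determine how far such tests can go in separable Hilbert spaces with an infinite-dimensional decision variable. We consider tilted $\mathcal C^2$ costs and constraint functions that are convex in the decision variable and have locally Lipschitzian parametric proximal mappings. In this setting the normal compactness assumption never holds, but it can be dropped when the Hessian of the cost is a Legendre form. Our main result is that, for any other cost, every constraint function has an unstable convex twin with the same normal partial second-order subdifferential at the reference point. Hence no test based on these data can certify stability beyond Legendre costs. For a fixed constraint function, the test remains sufficient while the essential spectrum of the Hessian lies above a threshold given by a Gårding inequality. We show that it fails at the threshold whenever this is finite and the test accepts the cost $\frac12\|x\|^2$.

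**Key words.** variational analysis, partial second-order subdifferentials, stationary point mappings, Lipschitzian stability, tilt stability, Legendre forms, normal compactness

**AMS subject classifications.** 49J53, 49J52, 49K40, 90C31

## 1 Introduction

This paper concerns *pointbased* stability conditions, which use generalized derivatives at the reference point only. In finite dimensions, second-order subdifferentials provide such conditions for tilt stability [17], full stability [10], and Lipschitzian behavior of stationary points [9]. Mordukhovich, Nam, and Nhi [14] carried the last of these topics over to Asplund spaces. They considered the problem
$$\text{minimize }\ \psi_0(x,y)+\psi(x,y)\ \text{ over }\ x\in X,$$
with a parameter $y\in Y$, a $\mathcal C^2$ *cost* $\psi_0$, and an extended-real-valued *constraint function* $\psi$. Let $\bar x$ be stationary for $\bar y$, and put $\bar u:=-\nabla_x\psi_0(\bar x,\bar y)$ and $A:=\nabla^2_{xx}\psi_0(\bar x,\bar y)$. The two second-order conditions of [14, Theorem 6.4], with the adjoint equation read in $X^*\times Y^*$, combine into the test
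$$(-Aw,y^*)\in\partial^2_{N,x}\psi(\bar x,\bar y,\bar u)(w)\ \Longrightarrow\ w=0,\ y^*=0. \tag{$T_A$}$$
That theorem says that $(T_A)$ makes the stationary point mapping Lipschitz-like, provided that the graph of $\partial_x\psi$ is locally closed and sequentially normally compact (SNC).

Our *goal* is to find out how far this result can be improved. Throughout, $X$ and $Y$ are separable real Hilbert spaces, $\dim X=\infty$, and $Y=\{0\}$ is allowed. We include tilts among the parameters and call the pair $(\psi_0,\psi)$ *stable* if
$$S(v,y):=\big\{x\in X\ \big|\ v\in\nabla_x\psi_0(x,y)+\partial_x\psi(x,y)\big\} \tag{1.1}$$
is Lipschitz-like around $((0,\bar y),\bar x)$. Adding tilts does not change the test. We work with the class $\mathcal F$ of constraint functions that are proper, l.s.c., and convex in $x$ and whose proximal mappings are locally Lipschitzian in $y$. The last requirement is necessary for stability, and it is void if $\psi$ does not depend on $y$.

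No function in $\mathcal F$ satisfies the SNC assumption (Proposition 3.1). Nevertheless $(T_A)$ implies stability when the least point $\lambda_{\rm ess}(A)$ of the essential spectrum of $A$ is positive, that is, when $\langle Aw,w\rangle$ is a *Legendre form* [3]. More generally, it suffices that $\lambda_{\rm ess}(A)>-\kappa$, where $\kappa\in[0,\infty]$ is a Gårding modulus of $\psi$ (Theorem 3.3). The *main results* are two lower bounds that match these statements.

- **Arbitrary tests** (Theorem 4.4). If $\lambda_{\rm ess}(A)\le0$, then for every $\psi\in\mathcal F$ there is $\widetilde\psi\in\mathcal F$ with the same normal partial second-order subdifferential at the reference point such that $(\psi_0,\widetilde\psi)$ is unstable. Thus no value of this subdifferential, however strongly positive-definite, guarantees stability.
- **Fixed constraint functions** (Theorem 5.2). If $\psi\in\mathcal F$ satisfies $(T_I)$ and $\kappa<\infty$, then some quadratic cost with $A+\kappa I$ compact passes the test and is unstable.

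Consequently, for $\psi\in\mathcal F$ the test characterizes stability for all costs if and only if $(T_I)$ holds and $\kappa=\infty$.

It is known that finite-dimensional pointbased criteria need changes in infinite dimensions. Mordukhovich and Nghia [15, 16] therefore characterized tilt and full stability by neighborhood conditions. They obtained pointbased ones under further assumptions, notably for polyhedric sets and Legendre forms in [16, Section 5]. The general criterion [13, Theorem 4.10] retains a normal compactness condition, and the restrictiveness of SNC in function spaces is studied in [11]. Closest in spirit to Theorem 4.4 is the work of Gfrerer and Mordukhovich [8, Theorem 7.8 and Example 8.5]. They constructed finite-dimensional nonlinear programs whose data have equal derivatives up to order two but which differ in tilt stability. By [17], the second-order subdifferential does distinguish those programs. Our obstruction concerns the second-order subdifferential itself and occurs at every function of the class.

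Section 2 contains preliminaries, and Section 3 treats the test without SNC. The lower bounds are proved in Sections 4 and 5. Section 6 applies the results to trust-region and obstacle problems, and Section 7 records what remains open.

We identify Hilbert spaces with their duals, write $\rightharpoonup$ for weak convergence, and set $(e\otimes e)h:=\langle e,h\rangle e$. Other notation follows [13].

## 2 Basic Constructions and Preliminary Results

Let $\widehat\partial$ and $\widehat N$ denote the regular (Fréchet) subdifferential and normal cone. After translating the variables and moving a linear term from $\psi$ to $\psi_0$, we may assume that $(\bar x,\bar y,\bar u)=(0,0,0)$. Put
$$\Gamma:=\operatorname{gph}\partial_x\psi\subset X\times Y\times X,\qquad \Gamma(y):=\operatorname{gph}\partial_x\psi(\cdot,y).$$
For locally closed $\Gamma$, the limiting normal cone $N(0;\Gamma)$ consists of the weak limits of sequences of regular normals at points tending to the origin. The *normal partial second-order subdifferential* of [14] is
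$$\partial^2_{N,x}\psi(0,0,0)(w):=\big\{(x^*,y^*)\ \big|\ (x^*,y^*,-w)\in N(0;\Gamma)\big\}.$$
The *mixed* construction $\partial^2_{M,x}\psi$ requires in addition that the third components converge in norm. The set $\Gamma$ is SNC at the origin if every weakly null sequence of regular normals as above is norm null.

We use three known results, all stated in Hilbert spaces.

*Neighborhood criterion* [13, Theorem 4.7]. A multifunction with locally closed graph is Lipschitz-like around a point of its graph if and only if there is $\ell$ such that $\|w_1^*\|\le\ell\|w_2^*\|$ for all regular normals $(w_1^*,w_2^*)$ to the graph at nearby points.

*Fuzzy sum rule* [13, Theorem 2.33]. If $\phi_1,\phi_2$ are Lipschitz near $p$ and $\varepsilon>0$, then each element of $\widehat\partial(\phi_1+\phi_2)(p)$ lies within $\varepsilon$ of a sum $\xi_1+\xi_2$, where $\xi_i\in\widehat\partial\phi_i(p_i)$ and $\|p_i-p\|\le\varepsilon$.

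*Mean value inequality* [4]. Let $C$ be compact and convex, let $\phi$ be Lipschitz near $\operatorname{co}(\{p\}\cup C)$, and let $\varepsilon>0$. Then there are $p'$ within $\varepsilon$ of this convex hull and $\xi\in\widehat\partial\phi(p')$ such that
$$\min_C\phi-\phi(p)\le\langle\xi,c-p\rangle+\varepsilon\quad\text{for all }c\in C.$$
In particular, regular subgradients of a Lipschitz function exist on a dense set.

**Definition 2.1 (costs and constraint functions).** *A* COST *is a function $\psi_0$ of class $\mathcal C^2$ near the origin with $\nabla_x\psi_0(0,0)=0$. The class $\mathcal F$ consists of the functions $\psi\colon X\times Y\to(-\infty,\infty]$ such that:*

**(F1)** *$\psi(\cdot,y)$ is proper, l.s.c., and convex for all $y$ near $0$, and $0\in\partial_x\psi(0,0)$;*

**(F2)** *the multifunction $y\mapsto\Gamma(y)$ is Lipschitz-like around the origin.*

Under (F1) consider the *proximal mapping*
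$$P(z,y):=\big(I+\partial_x\psi(\cdot,y)\big)^{-1}(z).$$
It is firmly nonexpansive in $z$. Moreover, $P(\cdot,y)=\nabla E_y$ for the convex function $E_y:=(\psi(\cdot,y)+\frac12\|\cdot\|^2)^*$.

**Lemma 2.2 (the role of (F2)).** *Assume* (F1). *Then* (F2) *holds if and only if $P$ is Lipschitz near the origin. It holds whenever $(\psi_0,\psi)$ is stable for some cost.*

**Proof.** Assume (F2) with constant $\ell$. Given $(x,u)\in\Gamma(y)$ and $y'$, all near the origin, choose $(x',u')\in\Gamma(y')$ within $\ell\|y-y'\|$ of $(x,u)$. For $z:=x+u$ we get
$$\|P(z,y')-P(z,y)\|\le\|z-x'-u'\|+\|x'-x\|\le3\ell\|y-y'\|.$$
The case $(z,y)=(0,0)$ shows that $P$ is continuous at the origin. Hence the estimate applies to all small $(z,y)$. For the converse, compare $(x,u)$ with $(P(z,y'),z-P(z,y'))\in\Gamma(y')$.

If the pair is stable, put $v:=u+\nabla_x\psi_0(x,y)$ and choose $x'\in S(v,y')$ with $\|x'-x\|=O(\|y'-y\|)$. Then $(x',v-\nabla_x\psi_0(x',y'))\in\Gamma(y')$ verifies (F2). $\triangle$

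From now on $\psi\in\mathcal F$, and $L$ is a local Lipschitz constant of $P$. The map $(z,y)\mapsto(P(z,y),y,z-P(z,y))$ is a bi-Lipschitz parameterization of $\Gamma$ near the origin, so $\Gamma$ is locally closed.

Call $(a,b,c)\in X\times X\times Y$ a *regular triple* at $(z,y)$ if $(b,c)\in\widehat\partial\langle a,P\rangle(z,y)$. Such a triple satisfies $\|(b,c)\|\le L\|a\|$. Substituting the parameterization into the definition of regular normals gives, at corresponding points,
$$(a,b,c)\ \text{is a regular triple}\iff(b-a,c,b)\in\widehat N\big((x,y,u);\Gamma\big). \tag{2.1}$$
A *limiting triple* is a weak limit of regular triples at points tending to the origin. Put $B:=I-A$. By (2.1), the test $(T_A)$ says that *every limiting triple with $a=Bb$ is zero*.

**Lemma 2.3 (stability via regular normals).** *The pair $(\psi_0,\psi)$ is stable if and only if there is $\ell$ such that*
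$$\|b\|\le\ell\|a-Bb\| \tag{2.2}$$
*for all regular triples at points near the origin. Equivalently, $\|b\|\le\ell\|Ab-x^*\|$ for all regular normals $(x^*,y^*,b)$ to $\Gamma$ at points near the origin.*

**Proof.** The local diffeomorphism $(x,y,u)\mapsto(u+\nabla_x\psi_0(x,y),y,x)$ carries $\Gamma$ onto $\operatorname{gph}S$. By (2.1), the regular normals to $\operatorname{gph}S$ are the vectors
$$\big(b,\ c-\nabla^2_{xy}\psi_0(x,y)^*b,\ b-a-\nabla^2_{xx}\psi_0(x,y)b\big)$$
generated by regular triples. The neighborhood criterion asks that the first two components be bounded by a multiple of the third. Since $\nabla^2_{xx}\psi_0(x,y)\to A$ in norm, the bound on the first is equivalent to (2.2). It implies the bound on the second because $\|c\|\le L\|a\|$. $\triangle$

A *secant* is a pair $(d,q)=(z'-z,\,P(z',y)-P(z,y))$. A bounded self-adjoint operator $G$ is a *minorant* if $\langle Gq,q\rangle\le\langle d,q\rangle$ for all secants with $z,z',y$ near the origin. A bounded coercive self-adjoint operator $M$ is a *majorant* if $\langle d,q\rangle\le\langle Md,d\rangle$ for all such secants. The neighborhood may depend on the operator. The identity is both a minorant and a majorant.

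**Definition 2.4 (Gårding modulus).** *The* GÅRDING MODULUS *$\kappa\in[0,\infty]$ of $\psi$ is the supremum of the numbers $r$ for which $(1+r)I-K$ is a minorant for some compact self-adjoint $K$. This property means that*
$$\langle u'-u,x'-x\rangle+\langle K(x'-x),x'-x\rangle\ge r\|x'-x\|^2$$
*for all $(x,y,u),(x',y,u')\in\Gamma$ near the origin.*

Part (i) of the next lemma adapts the resolvent argument of [17, Theorem 2.1] and [16, Theorem 3.4]. Part (ii) is a local form of the Baillon–Haddad theorem [2].

**Lemma 2.5 (minorants and majorants).**

**(i)** *If $G$ is a minorant, then $\langle Gb,b\rangle\le\langle a,b\rangle$ for all regular triples at points near the origin.*

**(ii)** *If $M$ is a majorant, then $M^{-1}$ is a minorant.*

**Proof.** (i) Fix $\sigma>\|G\|$, and put $m:=a-Gb$ and $h:=\sigma b-m$. The operator $\partial_x\psi(\cdot,y)+(1+\sigma)I-G$ is the subdifferential of a strongly convex function, so it has a Lipschitz inverse on $X$. Thus for $t>0$ there is a secant starting at the given point with $d-Gq+\sigma q=th$ and $\|d\|=O(t)$. For small $t$, the minorant inequality shows that $n:=d-Gq-\sigma q$ satisfies $\|n\|\le t\|h\|$. Therefore
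$$o(t)\ge2\sigma\big(\langle b,d\rangle-\langle a,q\rangle\big)=t\|h\|^2+\langle\sigma b+m,n\rangle\ge t\|h\|\big(\|h\|-\|\sigma b+m\|\big).$$
Hence $\|\sigma b-m\|\le\|\sigma b+m\|$, that is, $\langle m,b\rangle\ge0$.

(ii) For small $z,z',y,h$, convexity and the majorant inequality give
$$E_y(z)+\langle P(z,y),d+h\rangle\le E_y(z'+h)\le E_y(z')+\langle P(z',y),h\rangle+\tfrac12\langle Mh,h\rangle.$$
Taking $h=-M^{-1}q$ yields $\frac12\langle M^{-1}q,q\rangle\le E_y(z')-E_y(z)-\langle P(z,y),d\rangle$. Now exchange $z$ and $z'$ and add the two inequalities. $\triangle$

## 3 The Pointbased Test without Normal Compactness

We first show that the SNC assumption is unavailable in our setting. For strictly Lipschitzian $P$, compare [13, Corollary 3.30].

**Proposition 3.1 (failure of SNC).** *If $\psi\in\mathcal F$, then $\Gamma$ is not SNC at the origin. Moreover, no function satisfying* (F1) *satisfies all the hypotheses of* [14, Theorem 6.4].

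**Proof.** Let $Z_k$ be increasing finite-dimensional subspaces with dense union in $X\times Y$, and let $C_k$ be the closed ball of radius $1/k$ in $Z_k$. For large $k$ the set $P(C_k)$ is compact. So we can choose an orthonormal sequence $(a_k)$ with $|\langle a_k,P\rangle|\le k^{-2}$ on $C_k$.

Apply the mean value inequality with $p=0$ and $\varepsilon=k^{-2}$. It gives regular triples $(a_k,b_k,c_k)$ at points tending to the origin such that the projection of $(b_k,c_k)$ onto $Z_k$ has norm at most $2/k$. These triples are bounded, hence weakly null, while $\|a_k\|=1$. By (2.1), SNC fails.

Suppose now that (F1) and the hypotheses of [14, Theorem 6.4] hold. By the first part, (F2) fails. The neighborhood criterion gives regular normals $(x_k^*,y_k^*,b_k)$ at points tending to the origin with $\|y_k^*\|=1$ and $x_k^*,b_k\to0$. The test with $w=0$ forces $y_k^*\rightharpoonup0$, which contradicts SNC. $\triangle$

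For the cost $\frac12\|x\|^2$ we have $S=P$, so this cost is always stable. Condition $(T_I)$ says that the test recognizes this fact. It is equivalent to the implication
$$a_k\rightharpoonup0\ \Longrightarrow\ (b_k,c_k)\rightharpoonup0 \tag{3.1}$$
for regular triples at points tending to the origin.

Given a bounded sequence $(d_k)$ in $X$, a *quotient sequence along* $(d_k)$ is any sequence
$$q_k=t_k^{-1}\big[P(z_k+t_kd_k,y_k)-P(z_k,y_k)\big],\qquad(z_k,y_k)\to0,\quad0<t_k\to0.$$
Part (i) below is the known link between (3.1) and strict Lipschitz continuity; see [13, Subsection 3.1.3]. Parts (ii) and (iii) use the fact that $P(\cdot,y)$ is a gradient.

**Lemma 3.2 (consequences of $(T_I)$).** *Let $\psi\in\mathcal F$ satisfy $(T_I)$.*

**(i)** *Quotient sequences along a constant sequence are relatively norm compact.*

**(ii)** *Quotient sequences along a weakly null sequence are weakly null.*

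**(iii)** *For every limiting triple $(a,b,c)$ there are regular triples $(a,b_k',c_k')$ at points tending to the origin with $\|b_k'-b\|\to0$ and $c_k'\rightharpoonup c$. In particular, $\partial^2_{M,x}\psi$ and $\partial^2_{N,x}\psi$ agree at the origin.*

**Proof.** (i) Let $d_k\equiv h$, and pass to a subsequence with $a_k:=q_k-q\rightharpoonup0$ for some $q$. The mean value inequality gives regular triples $(a_k,b_k,c_k)$ at points tending to the origin with
$$\langle b_k,h\rangle\ge\langle a_k,q_k\rangle-o(1)=\|a_k\|^2-o(1).$$
By (3.1), $\|a_k\|\to0$.

(ii) Fix a unit vector $h$ and $\tau>0$, and put
$$\phi_k(s):=E_{y_k}(z_k+st_kd_k+\tau t_kh)-E_{y_k}(z_k+st_kd_k).$$
The difference $\phi_k(s)-\tau t_k\langle P(z_k+st_kd_k,y_k),h\rangle$ lies in $[0,\frac12\tau^2t_k^2]$. Hence
$$\big|\phi_k(1)-\phi_k(0)-\tau t_k^2\langle q_k,h\rangle\big|\le\tfrac12\tau^2t_k^2.$$
By the classical mean value theorem, $\phi_k(1)-\phi_k(0)=\tau t_k^2\langle d_k,\widetilde q_k\rangle$ for a quotient sequence $(\widetilde q_k)$ along $h$. Part (i) gives $\langle d_k,\widetilde q_k\rangle\to0$. Thus $\limsup|\langle q_k,h\rangle|\le\tau/2$, where $\tau$ is arbitrary.

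(iii) Let $(a_k,b_k,c_k)\rightharpoonup(a,b,c)$ be regular triples at points tending to the origin. Apply the fuzzy sum rule to $\langle a,P\rangle+\langle a_k-a,P\rangle$. By (3.1), the subgradients of the second summand are weakly null. This gives regular triples $(a,b_k',c_k')\rightharpoonup(a,b,c)$.

Put $r_k:=b_k'-b\rightharpoonup0$. By the definition of regular subgradients, there is a quotient sequence $(q_k)$ along $(r_k)$ with $\langle b_k',r_k\rangle\le\langle a,q_k\rangle+1/k$. The left side is $\|r_k\|^2+o(1)$, and the right side tends to zero by (ii). $\triangle$

The sufficiency part of the next theorem follows the classical compactness argument for Legendre forms [3].

**Theorem 3.3 (validity of the test).** *Let $\psi\in\mathcal F$.*

**(i)** *If a cost $\psi_0$ satisfies $\lambda_{\rm ess}(A)>-\kappa$ and $(T_A)$, then $(\psi_0,\psi)$ is stable.*

**(ii)** *Every cost that forms a stable pair with $\psi$ passes the test if and only if $(T_I)$ holds.*

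**Proof.** (i) Otherwise Lemma 2.3 gives regular triples at points tending to the origin with $\|b_k\|=1$ and $a_k-Bb_k\to0$. They are bounded, so $(T_A)$ implies $b_k\rightharpoonup0$. Consequently
$$\limsup\langle a_k,b_k\rangle=1-\liminf\langle Ab_k,b_k\rangle\le1-\lambda_{\rm ess}(A).$$
Choose a minorant $(1+r)I-K$ with $K$ compact and $r>-\lambda_{\rm ess}(A)$. Lemma 2.5(i) gives $\liminf\langle a_k,b_k\rangle\ge1+r$, a contradiction.

(ii) The cost $\frac12\|x\|^2$ shows that $(T_I)$ is necessary. Assume $(T_I)$ and stability, and let $(Bb,b,c)$ be a limiting triple. Lemma 3.2(iii) and (2.2) give $\|b_k'\|\le\ell\|B(b-b_k')\|\to0$. Thus $b=0$, and then $c=0$ by $(T_I)$. $\triangle$

## 4 Indistinguishable Constraint Functions

One might hope to go beyond Legendre costs by strengthening $(T_A)$, for example to uniform positive-definiteness. In this section we rule out every such strengthening.

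**Definition 4.1 (twins).** *Two functions in $\mathcal F$ are* TWINS *if the graphs of their partial subdifferentials have the same limiting normal cone, regular normal cone, and contingent cone at the origin.*

Thus twins share $\partial^2_{N,x}$, as well as the regular coderivative and the graphical derivative of the partial subdifferential, at the reference point. If one of them satisfies $(T_I)$, then so does the other, and they also share $\partial^2_{M,x}$ by Lemma 3.2(iii).

We construct twins by changing the curvature of $\psi$ near a sequence of points, in directions that tend weakly to zero. Destroying regularity by rank-one perturbations is familiar from radius theorems [5, 7]. Here the perturbation must preserve convexity and the whole limiting normal cone, and its Hessians may have to be unbounded.

**Lemma 4.2 (convex bumps).** *Let $p\ne0$, $\|e\|=1$, $\nu\ge0$, and $\varepsilon>0$. There is a convex $\mathcal C^2$ function $\eta$ on $X$ such that:*

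**(a)** *$\eta(x)=0$ for $\|x\|\le\|p\|/4$, and $\|\nabla\eta\|\le\varepsilon$ on $X$;*

**(b)** *$\|\nabla^2\eta(x)\|\le\varepsilon$ for $\|x-p\|\ge\varepsilon$;*

**(c)** *for each $x$ there is $\theta\in[0,2\nu]$ with $\|\nabla^2\eta(x)-\theta\,e\otimes e\|\le\varepsilon$, and $\theta=\nu$ can be taken at $x=p$.*

**Proof.** Fix a convex $\mathcal C^2$ function $\chi$ on $\mathbb R$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. For $\sigma,\delta\in(0,1)$ define
$$Q:=e\otimes e+\sigma^2I,\qquad\zeta(x):=\big(\delta^2+\langle Q(x-p),x-p\rangle\big)^{1/2},$$
$$g(x):=\zeta(x)+(2+4\|p\|)\Big(\frac{2\langle p,x\rangle}{\|p\|^2}-1\Big),\qquad\eta:=\nu\delta\,\chi\circ g.$$
Then $\eta$ is convex and $g(p)>1$. For $\|x\|\le\|p\|/4$ we have $\zeta(x)\le1+2\|p\|$, and so $g(x)\le0$.

The gradient of $g$ is bounded independently of $\sigma$ and $\delta$. Hence, uniformly on $X$,
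$$\nabla\eta=O(\delta),\qquad\nabla^2\eta=R+O(\delta),\qquad R:=\nu\delta\,\chi'(g)\nabla^2\zeta.$$
Since $\nabla^2\zeta=\zeta^{-1}(Q-\nabla\zeta\otimes\nabla\zeta)$, we have $0\le R\le\nu(\delta/\zeta)Q\le\nu Q$ and $R(p)=\nu Q$. If $\|x-p\|\ge\varepsilon$, then $\|R(x)\|\le2\nu\delta/(\sigma\varepsilon)$. For unit vectors $h\perp e$,
$$\|Rh\|^2\le\|R\|\langle Rh,h\rangle\le2\nu^2\sigma^2.$$
Therefore $\|R-\langle Re,e\rangle\,e\otimes e\|\le4\nu\sigma$. It remains to choose first $\sigma$ and then $\delta$ sufficiently small. $\triangle$

Call a convex function $\eta\colon X\to\mathbb R$ *admissible* if it is twice Fréchet differentiable everywhere, $\nabla\eta(0)=0$, and its Hessian $H$ satisfies $H(0)=0$ and
$$\big[x_j\to0,\ \ (h_j)\text{ and }(H(x_j)h_j)\text{ bounded}\big]\ \Longrightarrow\ H(x_j)h_j\rightharpoonup0. \tag{4.1}$$
For example, $\|\cdot\|^4$ is admissible.

**Lemma 4.3 (sums of bumps).** *Let $\Sigma\subset X$ be a closed set containing $0$, and let $p_k\to0$ be distinct points outside $\Sigma$. Let $e_k\rightharpoonup0$ be unit vectors, and let $\nu_k\ge0$. There are an admissible function $\eta$ and disjoint closed balls $V_k$, centered at $p_k$ and missing $\Sigma$, such that, in operator norm as $x\to0$,*
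$$H(x)=\begin{cases}\theta(x)\,e_k\otimes e_k+o(1)&\text{if }x\in V_k,\\ o(1)&\text{if }x\notin\bigcup_kV_k,\end{cases} \tag{4.2}$$
*where $0\le\theta\le2\nu_k$ on $V_k$ and $\theta(p_k)=\nu_k$.*

**Proof.** Choose radii $0<\varepsilon_k\le2^{-k}\|p_k\|$ so that the balls $V_k$ are disjoint and miss $\Sigma$. Let $\eta_k$ come from Lemma 4.2 for $(p_k,e_k,\nu_k,\varepsilon_k)$, and put $\eta:=\sum_k\eta_k$. By (a), this function is convex and $\mathcal C^1$. By (b), it is $\mathcal C^2$ away from the origin.

Near a point $x$, only the terms with $\|p_k\|\le4\|x\|$ contribute to the derivatives at $x$. The sum of $\varepsilon_k$ over these indices is $o(\|x\|)$. Thus $\nabla\eta(x)=o(\|x\|)$, so $H(0)=0$, and (4.2) follows from (b) and (c).

If $x_j\to0$ and $x_j\in V_{k_j}$, then $k_j\to\infty$. So (4.2) and $e_k\rightharpoonup0$ imply (4.1). $\triangle$

An admissible function $\eta$ defines two operations on $\psi$, which we call *shears*. The table gives their action on the function, on a point $(x,y,u)\in\Gamma$, and on a regular normal $(x^*,y^*,b)$ at that point.

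| Shear | New function of $x$ | New point | New regular normal |
|---|---|---|---|
| primal | $\psi(\cdot,y)+\eta$ | $(x,\,y,\,u+\nabla\eta(x))$ | $(x^*-H(x)b,\,y^*,\,b)$ |
| dual | $(\psi(\cdot,y)^*+\eta)^*$ | $(x+\nabla\eta(u),\,y,\,u)$ | $(x^*,\,y^*,\,b-H(u)x^*)$ |

Both shears preserve (F1). Each point map is a homeomorphism of $X\times Y\times X$ that is Fréchet differentiable together with its inverse. Hence the last column is a bijection between regular normal cones. The derivative at the origin is the identity, so the contingent and regular normal cones there do not change.

By the neighborhood criterion, (F2) amounts to an estimate $\|y^*\|\le\ell(\|x^*\|+\|b\|)$ near the origin. It is therefore preserved whenever the old pair $(x^*,b)$ is bounded by a fixed multiple of the new one. Together with (4.1), this proves:
$$\text{if $H$ is bounded near $0$, then both shears of $\psi$ are twins of $\psi$.} \tag{4.3}$$

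We can now prove the first lower bound.

**Theorem 4.4 (unstable twins).** *Let $\psi_0$ be a cost with $\lambda_{\rm ess}(A)\le0$. Then every $\psi\in\mathcal F$ has a twin $\widetilde\psi$ such that $(\psi_0,\widetilde\psi)$ is unstable. If $\psi$ does not depend on $y$, then neither does $\widetilde\psi$.*

**Proof.** Put $\lambda:=\lambda_{\rm ess}(A)$. By Weyl's criterion, there are unit vectors $e_k\rightharpoonup0$ with $(A-\lambda I)e_k\to0$. Call a sequence of regular normals $(x_j^*,y_j^*,b_j)$ at graph points $(x_j,y_j,u_j)\to0$ *flat* if
$$(x_j,u_j)\ne(0,0),\quad x_j^*\to0,\quad\|b_j\|\to1,\quad b_j\rightharpoonup0,\quad(A-\lambda I)b_j\to0.$$

*Step 1: some twin of $\psi$ has a flat sequence.* We may assume that $\psi$ has none. We shall use a dual shear with unbounded Hessian, placed so as to avoid points that generate $N(0;\Gamma)$.

Take a metric on $X\times Y\times X$ that induces the weak topology on bounded sets. For integers $1\le n\le m$, consider the regular normals of norm at most $n$ at points within $1/m$ of the origin. Choose a finite $1/m$-net in this set, and for each net element choose one such point at which it is normal. Let $\Sigma$ consist of $0$ and the $u$-components of all the chosen points. Then $\Sigma$ is countable and compact. Moreover,
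$$\begin{gathered}\text{every element of $N(0;\Gamma)$ is a weak limit of regular normals}\\ \text{at points $(x_j,y_j,u_j)\to0$ with $u_j\in\Sigma$.}\end{gathered} \tag{4.4}$$

The continuous map $U(z,y):=z-P(z,y)$ does not vanish identically near the origin. Otherwise $\Gamma$ would locally equal $X\times Y\times\{0\}$, and the normals $(0,0,e_k)$ would give a flat sequence. Since $U(0,0)=0$, the map $U$ takes uncountably many values on each small ball around the origin. Thus the open set where $U\notin\Sigma$ meets every such ball.

By density of subdifferentiability, there are regular triples $(e_k,b_k,c_k)$ at points $(z_k,y_k)\to0$ with $p_k:=U(z_k,y_k)\notin\Sigma$. Passing to a subsequence, we may assume that the $p_k$ are distinct. Take $\eta$ from Lemma 4.3 with $\nu_k=k$, and let $\psi_1$ be the dual shear of $\psi$.

We claim that there is $C$ such that all regular normals to $\Gamma$ at points near the origin satisfy
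$$\|b\|\le C\big(\|x^*\|+\|b-H(u)x^*\|\big). \tag{4.5}$$
If not, there are regular normals at points tending to the origin with $\|b_j\|=1$, $x_j^*\to0$, and $b_j-H(u_j)x_j^*\to0$. By (4.2), eventually $u_j\in V_{k_j}$ and $b_j=t_je_{k_j}+o(1)$, where $k_j\to\infty$ and $|t_j|\to1$. Since $u_j\ne0$, this is a flat sequence for $\psi$, a contradiction.

By (4.5), $\psi_1$ satisfies (F2). Also by (4.5), each weakly convergent sequence of new normals at points tending to the origin comes from a bounded sequence of old normals. The two have the same weak limit by (4.1). So the limiting normal cone does not grow. It does not shrink either, because $H(u_j)\to0$ along the sequences in (4.4). Hence $\psi_1$ is a twin of $\psi$.

It remains to find a flat sequence for $\psi_1$. For the triples $(e_k,b_k,c_k)$ above, put $x_k^*:=b_k-e_k$ and $\tau_k:=1-\langle e_k,b_k\rangle$. Lemma 2.5(i) with $G=I$ gives $\|x_k^*\|^2\le\tau_k$. The third component of the new normal is
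$$b_k-H(p_k)x_k^*=(1+k\tau_k)e_k+x_k^*+o(1).$$
Divide the new normal by $1+k\tau_k$. Since
$$\frac{\|x_k^*\|}{1+k\tau_k}\le\frac{\sqrt{\tau_k}}{1+k\tau_k}\le\frac1{2\sqrt k},$$
its first component tends to zero and its third is $e_k+o(1)$. The underlying points have $u$-components $p_k\ne0$, so the sequence is flat.

*Step 2: some twin has a flat sequence with all $x_j\ne0$.* If $x_j=0$ for only finitely many terms of the sequence from Step 1, discard them. Otherwise keep only those terms, for which $u_j\ne0$, and apply the dual shear by $\|\cdot\|^4$. This gives a twin by (4.3). The new points have first components $4\|u_j\|^2u_j\ne0$, and the normals change by $o(1)$.

*Step 3: instability.* Pass to a subsequence with distinct $x_j$. Apply Lemma 4.3 with $\Sigma=\{0\}$, centers $x_j$, directions $b_j/\|b_j\|$, and $\nu_j=-\lambda\ge0$. By (4.3), the corresponding primal shear $\widetilde\psi$ is again a twin. Its regular normals $(\widetilde x_j^*,y_j^*,b_j)$ satisfy
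$$\widetilde x_j^*=x_j^*-H(x_j)b_j=\lambda b_j+o(1).$$
Thus $Ab_j-\widetilde x_j^*\to0$ while $\|b_j\|\to1$, and Lemma 2.3 gives instability. None of the shears introduces a dependence on $y$. $\triangle$

**Corollary 4.5 (what pointbased data can certify).** *Let $\psi\in\mathcal F$, and let $\psi_0$ be a cost. Consider the statements:*

**(a)** *$(\psi_0,\widetilde\psi)$ is stable for every $\widetilde\psi\in\mathcal F$ with $\partial^2_{N,x}\widetilde\psi(0,0,0)=\partial^2_{N,x}\psi(0,0,0)$;*

**(b)** *$\lambda_{\rm ess}(A)>0$ and $(T_A)$ holds.*

*Then* (b) *implies* (a), *and* (a) *implies $\lambda_{\rm ess}(A)>0$. If $\psi$ satisfies $(T_I)$, then* (a) *and* (b) *are equivalent.*

**Proof.** Combine Theorem 4.4 with Theorem 3.3, noting that $\kappa\ge0$ throughout $\mathcal F$. $\triangle$

The case $\psi_0=0$ and $Y=\{0\}$ concerns tilt stability. A tilt-stable minimizer of a convex function makes the inverse subdifferential Lipschitz-like. Hence, at any minimizer of any proper l.s.c. convex function on $X$, there is a convex twin for which this minimizer is not tilt-stable. This applies even to the indicator function of a single point.

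## 5 Sharpness of the Threshold for a Fixed Constraint Function

We now keep $\psi$ fixed and vary the cost. The key step is to attain the Gårding modulus, up to arbitrarily small errors, with a single compact correction.

**Lemma 5.1 (extremal majorants).** *Let $\psi\in\mathcal F$ satisfy $(T_I)$, let $\kappa<\infty$, and put $\rho:=1/(1+\kappa)$. There is a compact operator $K_\infty\ge0$ such that $(\rho+\varepsilon)I+K_\infty$ is a majorant for every $\varepsilon>0$.*

**Proof.** If $\rho=1$, take $K_\infty=0$. Assume that $\rho<1$.

Let $(q_k)$ be a quotient sequence along $r_k\rightharpoonup0$. By Lemma 3.2(ii), $q_k\rightharpoonup0$. For $0<s<1+\kappa$, Definition 2.4 therefore gives $\|r_k\|\,\|q_k\|\ge s\|q_k\|^2-o(1)$. It follows that
$$\limsup\langle r_k,q_k\rangle\le\rho\limsup\|r_k\|^2. \tag{5.1}$$

Choose $1=s_0>s_1>\cdots$ converging to $\rho$, and put $\delta_n:=s_n-s_{n+1}$. Starting from $M_0=I$, we construct majorants
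$$M_{n+1}=M_n-\delta_nI+2\delta_n\Pi_n,$$
where each $\Pi_n$ is an orthogonal projection of finite rank. Note that $M_n-s_nI$ is then nonnegative and of finite rank.

Suppose that $M_n$ is a majorant but no choice of $\Pi_n$ works. Take finite-rank orthogonal projections $\Pi^{(k)}$ converging pointwise to $I$. There are unit vectors $d_k$ and a quotient sequence $(q_k)$ along them with
$$\langle d_k,q_k\rangle>\langle M_nd_k,d_k\rangle-\delta_n+2\delta_n\|\Pi^{(k)}d_k\|^2. \tag{5.2}$$
Pass to a subsequence with $d_k\rightharpoonup d$. Put $r_k:=d_k-d$ and $\alpha:=\|d\|^2\in[0,1]$, so that $\|r_k\|^2\to1-\alpha$.

Inserting the point $z_k+t_kd$, write $q_k=q_k'+q_k''$ with quotient sequences along $d$ and $(r_k)$, respectively. By Lemma 3.2, $(q_k')$ is relatively compact and $q_k''\rightharpoonup0$. Hence both cross terms in $\langle d+r_k,q_k'+q_k''\rangle$ tend to zero. The majorant inequality and (5.1) give
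$$\limsup\langle d_k,q_k\rangle\le\langle M_nd,d\rangle+\rho(1-\alpha).$$
Since $\Pi^{(k)}d_k\rightharpoonup d$, the lower limit of the right side of (5.2) is at least
$$\langle M_nd,d\rangle+s_n(1-\alpha)-\delta_n+2\delta_n\alpha=\langle M_nd,d\rangle+s_{n+1}(1-\alpha)+\delta_n\alpha.$$
This is impossible, because $s_{n+1}>\rho$ and $\delta_n>0$.

Finally, $K_\infty:=\sum_n2\delta_n\Pi_n$ converges in norm, and $(\rho+\varepsilon)I+K_\infty\ge M_n$ for large $n$. $\triangle$

The second half of the next proof passes from metric regularity to quadratic growth, in the spirit of [1, 6].

**Theorem 5.2 (failure of the test at the threshold).** *Let $\psi\in\mathcal F$ satisfy $(T_I)$, and let $\kappa<\infty$. There is a bounded self-adjoint operator $A$, with $A+\kappa I$ compact, such that the cost $\psi_0=\frac12\langle Ax,x\rangle$ satisfies $(T_A)$ and*
$$\langle Aw+x^*,w\rangle>0\quad\text{whenever }w\ne0\text{ and }(x^*,y^*)\in\partial^2_{N,x}\psi(0,0,0)(w), \tag{5.3}$$
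*but $(\psi_0,\psi)$ is unstable.*

**Proof.** Take $K_\infty$ from Lemma 5.1 and an injective compact operator $K_0\ge0$. Put
$$M_\infty:=\rho I+K_\infty,\qquad M:=M_\infty+K_0,\qquad B:=M^{-1},\qquad A:=I-B.$$
Then $A+\kappa I=\rho^{-1}I-B$ is compact.

By Lemma 2.5(ii), each $(M_\infty+\varepsilon I)^{-1}$ is a minorant. Apply Lemma 2.5(i) to the triples from Lemma 3.2(iii), and then let $\varepsilon\to0$. Every limiting triple satisfies
$$\langle a-Bb,b\rangle\ge\langle(M_\infty^{-1}-B)b,b\rangle.$$
The operator $M_\infty^{-1}-B=M_\infty^{-1}K_0B$ is nonnegative and injective. So the right side is positive when $b\ne0$. This is (5.3), with $w=-b$ and $x^*=b-a$. If $a=Bb$, it forces $a=b=0$, and then $c=0$ by $(T_I)$. Thus $(T_A)$ holds.

Suppose that the pair is stable, and define $f_y(z):=\frac12\langle Mz,z\rangle-E_y(z)$. For $v:=B\nabla f_y(z)=z-BP(z,y)$ we have $P(z,y)\in S(v,y)$. Conversely, if $x'\in S(v+Bh,y)$, then $z':=v+Bh+Bx'$ satisfies $P(z',y)=x'$. Hence stability gives $\ell>0$ such that, for all small $z,y,h$, there is $z'$ with
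$$\nabla f_y(z')=\nabla f_y(z)+h,\qquad\|z'-z\|\le\ell\|h\|.$$

Put $\varepsilon:=1/(10\ell)$. Since $M+\varepsilon I$ is a majorant, $f_y+\frac\varepsilon2\|\cdot\|^2$ is convex on a fixed ball around $0$ for all small $y$. For sufficiently small $z$ and $d$, take $h:=d/(2\ell)$, so that $\|z'-z\|\le\|d\|/2$. Then
$$f_y(z+d)\ge f_y(z')+\langle\nabla f_y(z)+h,z+d-z'\rangle-\tfrac{9\varepsilon}8\|d\|^2,$$
$$f_y(z')\ge f_y(z)+\langle\nabla f_y(z),z'-z\rangle-\tfrac\varepsilon8\|d\|^2.$$
Adding these inequalities gives
$$f_y(z+d)-f_y(z)-\langle\nabla f_y(z),d\rangle\ge\Big(\frac1{2\ell}-\frac1{4\ell}-\frac{5\varepsilon}4\Big)\|d\|^2=\frac{\|d\|^2}{8\ell}.$$
Exchange $z$ and $z+d$ and add again. All secants near the origin then satisfy $\langle Md-q,d\rangle\ge\|d\|^2/(4\ell)$.

Thus $M-\gamma I$ is a majorant for $0<\gamma<\min\{\rho,1/(4\ell)\}$. Its inverse is a minorant and differs from $(\rho-\gamma)^{-1}I$ by a compact operator. Since $(\rho-\gamma)^{-1}>1+\kappa$, this contradicts Definition 2.4. $\triangle$

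**Corollary 5.3 (constraint functions with an exact test).** *For $\psi\in\mathcal F$, the test $(T_A)$ is equivalent to stability for every cost if and only if $(T_I)$ holds and $\kappa=\infty$.*

**Proof.** Sufficiency follows from Theorem 3.3. Necessity follows from Theorem 3.3(ii) and Theorem 5.2. $\triangle$

## 6 Trust-Region and Obstacle Problems

In this section we use the original, untranslated coordinates.

**Example 6.1 (trust-region subproblem).** As in [14, Corollary 5.3], let $\psi(\cdot,y)$ be the indicator function of $\{x\mid\|x\|\le y\}$. Take $\|\bar x\|=\bar y>0$ and $\bar u=\mu\bar x$ with $\mu\ge0$. Then $P(z,y)=\phi(z,y)z$, where $\phi:=\min\{1,y/\|z\|\}$ is Lipschitz near the reference point. Regular subgradients of $\langle a,P\rangle$ differ from $(\phi a,0)$ by $O(|\langle a,z\rangle|)$. This gives (3.1), and hence $(T_I)$.

If $\|x\|=\|x'\|$, then
$$\langle m'x'-mx,x'-x\rangle=\tfrac12(m+m')\|x'-x\|^2.$$
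For $\mu>0$, all nearby graph points have the form $(x,\|x\|,mx)$ with $m$ near $\mu$. So $\kappa\ge\mu$, which is also true for $\mu=0$. Now take $m=m'=\mu$. The vector $x'-x$ can have any direction orthogonal to $\bar x$, and a compact operator is not coercive on this subspace. Hence $\kappa=\mu$.

Thus the test is necessary and sufficient when $\lambda_{\rm ess}(A)>-\mu$. It is not sufficient for some quadratic cost with $\lambda_{\rm ess}(A)=-\mu$.

**Example 6.2 (an exact test for all costs).** Let $X=L^2(\Omega)$ for a nonempty bounded open set $\Omega\subset\mathbb R^n$, and let $Y=\{0\}$. Let $\psi(x)=\frac12\|\nabla x\|^2$ on a nonempty closed convex subset of $H_0^1(\Omega)$, such as an obstacle set, and let $\psi=\infty$ elsewhere. All graph points satisfy
$$\langle u'-u,x'-x\rangle\ge\|\nabla(x'-x)\|^2.$$
For $r>0$, let $K$ be $r$ times the projection onto the Dirichlet eigenfunctions with eigenvalues below $r$. This shows that $\kappa=\infty$.

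Secants satisfy $\|\nabla q\|\le\|d\|$, so regular triples satisfy $\|b\|\le\|a\|_{H^{-1}}$. Compactness of the embedding $L^2\subset H^{-1}$ gives $(T_I)$. By Corollary 5.3, the test is exact for every cost of class $\mathcal C^2$ on $L^2(\Omega)$.

**Example 6.3 (failure of $(T_I)$).** Let $\psi$ be the indicator function of the nonnegative cone in $L^2(0,1)$, with $\bar x=\bar u=0$. Then $P(z)=\max\{z,0\}$. Take the Rademacher functions $r_k$, the points $z_k=2t_kr_k$, and the constant direction $1$. The quotients are $q_k=(1+r_k)/2$, and they have no norm convergent subsequence. By Lemma 3.2(i), $(T_I)$ fails, so the test rejects the stable problem of projecting onto this cone. This agrees with the large limiting normal cones found in [12].

## 7 Concluding Remarks

For the class $\mathcal F$, the Legendre property of the cost is necessary for certifying stability from the normal partial second-order subdifferential at one point. Under this property, the test of [14] needs no normal compactness. Going further requires other information about the constraint function, such as its Gårding modulus. Under $(T_I)$, the threshold supplied by that modulus is sharp for each individual function.

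Moving a quadratic term between $\psi$ and $\psi_0$ changes neither (1.1) nor the test. The results therefore transfer to the class $\mathcal F+\frac r2\|x\|^2$ for any real $r$, with $A+rI$ in place of $A$.

Two questions are not settled here. We do not know whether an unstable twin can always be chosen to preserve the mixed second-order subdifferential when $(T_I)$ fails. Our proofs also use separability and the Hilbert structure, and we do not know the corresponding boundary in general Asplund spaces.
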